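# The Round Complexity of Mass Matrix Estimation with Finite-Precision Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofgard and Lindsey showed that a log-concave target on $\mathbb R^d$ with condition number $\kappa$, if well conditioned in some unknown coordinates, can be preconditioned in $O(\log\kappa)$ stages of Gaussian cooling. We determine how far this can be improved by randomized algorithms that submit first-order queries in parallel rounds, receive exact answers, and describe each query point with boundedly many bits. With at most $W$ queries of at most $W$ bits each, where $\mathrm{poly}(d,\log\kappa)\le W\le\kappa$, the optimal number of rounds is $\min\{d,\log_2(\log\kappa/\log W)\}$ up to an additive constant. For a fixed number $r$ of rounds, the optimal number of queries is $\kappa^{1/(2^r-1)+o(1)}$, provided that $d\to\infty$ and the bit length lies between $Cd\log\kappa$ and $\kappa^{o(1)}$. The lower bounds also apply to sampling. They hold for potentials whose Hessian is everywhere within one percent of a fixed matrix, although Gaussians need only one round. Our algorithm whitens gradient differences. It also reduces the $\tilde O(d^{4/3}\log\kappa)$ queries of Gaussian cooling to $\tilde O(d\log\log\kappa)$.

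## 1 Introduction

A gradient-based sampler for a density $\pi(x)\propto\exp(-U(x))$ on $\mathbb R^d$ is slow when the target has very different scales in different directions. The usual remedy is a linear preconditioner, or *mass matrix*, learned during a warm-up period. Warm-up proceeds in stages, each using the previous estimate to collect better information. Parallel hardware can enlarge a stage, but the stages must run in order.

Hofgard and Lindsey [HL] gave a rigorous scheme of this kind. Their Gaussian cooling algorithm takes $O(\log\kappa)$ stages, each of which runs many Markov chains. With a faster cooling schedule, their bound gives about $r$ stages at a cost of $\kappa^{O(1/r)}$ queries, apart from factors of $d$.

This paper asks how much of that sequential work is necessary. Gaussian examples cannot answer the question, because $d$ simultaneous gradient queries reveal a Gaussian exactly. We show that an arbitrarily small relative variation in the Hessian changes the answer, and we find the resulting tradeoff between rounds, queries and the quality of the mass matrix.

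### 1.1 Contributions

We use the assumptions of [HL], with the known minimizer at the origin and the strong convexity parameter equal to one. For $\kappa\ge16$ and $\alpha\in(0,1)$, let $\mathcal U(d,\kappa,\alpha)$ consist of the $C^2$ potentials with $U(0)=0$ and $\nabla U(0)=0$ such that
$$I\preceq\nabla^2U(x)\preceq\kappa I\quad\text{for all }x,\tag{1}$$
and, for some $B\succ0$,
$$\alpha B\preceq\nabla^2U(x)\preceq B\quad\text{for all }x.\tag{2}$$
An algorithm knows $d,\kappa,\alpha$, but not $B$. The quality of a mass matrix $M\succ0$ is
$$\operatorname{cond}(U,M):=\min\{c_2/c_1:\ c_1>0,\ c_1M\preceq\nabla^2U(x)\preceq c_2M\text{ for all }x\}.$$
Gaussian cooling achieves $\operatorname{cond}(U,M)\le8/\alpha^2$. A *round* is a batch of queries chosen before any of them is answered, so a stage of cooling takes at least one round.

**Theorem 1** (Informal version of Corollary 6). *Fix $\alpha$ and $r$. Let $d\to\infty$, and let query points have $b$ bits, where $Cd\log\kappa\le b\le\kappa^{o(1)}$. Up to a factor $\kappa^{o(1)}$, the optimal number of queries for reaching $\operatorname{cond}(U,M)\le K$ in $r$ rounds, for any $K\ge2/\alpha^2$, is $\max\{1,q_r(\kappa,K)\}$, where*
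$$q_r(\kappa,K):=\big(\kappa/K^{2^r}\big)^{1/(2^r-1)}.$$

In this regime, a constant-factor mass matrix costs about $\kappa$ queries in one round, $\kappa^{1/3}$ in two, and $\kappa^{1/7}$ in three.

Both bounds come from the same effect. Suppose one direction has curvature $a$ and another has curvature $1$. Equation (2) allows the mixed second derivative to fluctuate on the scale $\sqrt a$. Averaging $N$ queries reduces this noise to $\sqrt{a/N}$, and smaller curvatures stay hidden until the stiff direction has been located. One round therefore replaces $\kappa$ by roughly $\sqrt{\kappa/N}$.

The lower bound loses polynomial factors in $d$ and $b$, so it is informative only when $\kappa$ is large compared with both. We make no claim about randomized algorithms with unboundedly long queries. For deterministic algorithms, Proposition 7 needs no restriction on precision.

### 1.2 Related Work

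**Gaussian Cooling and Rounding.** Gaussian cooling was introduced for volume computation [CV]. The nearly optimal rounding algorithm of [LPST], which uses membership or evaluation queries, also takes logarithmically many cooling phases. Under (2), the closest result to ours is the $\tilde O(\alpha^{-16/3}d^{4/3}\log\kappa)$ query bound of [HL].

**Learning Linear Preconditioners.** Hird, Maire and Negrea [HMN] bound the cost of learning the covariance or Fisher matrix from a Markov chain. The update rule we use is not new. Up to the choice of probe points and the averaging, it solves the fitting criterion of Li [Li] and the Fisher divergence criterion of Seyboldt, Carlson and Carpenter [SCC]. Its diagonal form is a stochastic version of Ruiz's square-root equilibration [Ru, BM]. Our contribution on the algorithmic side is a global analysis for nonquadratic potentials.

**Lower Bounds for Sampling.** Chewi et al. [CDLLN] prove query lower bounds for Gaussians, and an $\Omega(\log\kappa)$ bound in the plane without assumption (2). Dogariu [Do] proves that sampling with polynomially many queries needs $\Omega(\log d)$ rounds at fixed $\kappa$, even when the oracle returns all derivatives. Our obstruction is different, since a single Hessian is already a good mass matrix under (2). We know of no earlier lower bound on rounds that grows with $\kappa$ when $\alpha$ is fixed.

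**Techniques.** Revealing one random subspace per round follows the pattern of Nemirovski [Ne], and repeated square roots also govern parallel maximum finding [Va]. Our noise is built from a Whitney-type extension operator [Wh, FK], using shifted grids as in [Ch] and the random ranking argument of [Co].

## 2 Gradient Whitening Algorithm

The algorithm measures gradient differences in random directions and takes the square root of their second moment. It never samples from the target. Throughout, $C$ denotes a sufficiently large universal constant that may change between occurrences, and $\tilde O(f)$ means $O(f\log^C(2+f))$.

**Algorithm 1.** *Input:* a number of rounds $r$ and an averaging parameter $s\ge1$. Set $M=I$ and
$$\delta=\frac1{20r},\qquad n=\lceil C(d+\log(1/\delta))\rceil,\qquad m=\lceil C\alpha^{-1}s\log^2(n/\delta)\rceil,\qquad R=n\sqrt m.$$
Repeat the following $r$ times, then return $M$.

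1. Let $V(x)=U(M^{-1/2}x)$. Draw independent $w_i\sim\mathcal N(0,I)$ and $x_{il}\sim\mathcal N(0,R^2I)$ for $i\le n$ and $l\le m$.
2. In one round, compute $Y_i=\frac1{2m}\sum_{l=1}^m[\nabla V(x_{il}+w_i)-\nabla V(x_{il}-w_i)]$ for all $i$.
3. Let $A=(\frac1n\sum_iY_iY_i^\top)^{1/2}$. Replace $M$ by $M^{1/2}AM^{1/2}$, rescaled to have smallest eigenvalue one.

Since $\operatorname{cond}(U,M^{1/2}AM^{1/2})=\operatorname{cond}(V,A)$, the analysis reduces to the following statement, proved in Appendix D.

**Proposition 2.** *Suppose that $V$ satisfies (2) for some $B$, and that $c_1I\preceq\nabla^2V\preceq tc_1I$ with $c_1>0$. With probability at least $1-\delta$, we have $A\succ0$ and*
$$\operatorname{cond}(V,A)\le\begin{cases}2/\alpha^2,&t\le s,\\ C\alpha^{-2}\log(2t)\sqrt{t/s},&t>s.\end{cases}$$
*This remains true if each $Y_i$ is perturbed by an arbitrary vector of norm at most $c_1/100$.*

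## 3 Query Complexity in $r$ Rounds

**Definition 3.** Let $r,N,b\ge1$. An *$(r,N,b)$-algorithm* is a randomized algorithm that makes at most $N$ queries in total, in at most $r$ rounds. Its queries lie in a set $G\subset\mathbb R^d$ with $|G|\le2^b$, fixed before any random choices are made. A query at $x$ returns $U(x)$ and $\nabla U(x)$ exactly. Computation and output are unrestricted.

The set $G$ is arbitrary, so the definition covers fixed-point, floating-point and every other $b$-bit encoding of the query points. Our main result is the following lower bound.

**Theorem 4.** *Let $k\ge1$ be an integer, let $d\ge kr+2$, and put $\Gamma=(db/(1-\alpha))^C$.*

*(a) Let $K\ge1$. If an $(r,N,b)$-algorithm achieves $\operatorname{cond}(U,M)\le K$ with probability at least $2/3$ for every $U\in\mathcal U(d,\kappa,\alpha)$, then*
$$N^{1+4/k}\ge q_r(\kappa,K)/\Gamma.$$

*(b) If an $(r,N,b)$-algorithm outputs a point whose law is within total variation distance $1/4$ of $\pi$ for every such $U$, then $N^{1+4/k}\ge\kappa^{1/(2^r-1)}/\Gamma$.*

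Algorithm 1, with rounded query points, gives the corresponding upper bound.

**Theorem 5.** *Let $K\ge2/\alpha^2$. In each case below, some $(r,N,b)$-algorithm with $b=O(d\log(dr\kappa))$ achieves $\operatorname{cond}(U,M)\le K$ with probability at least $9/10$ for every $U\in\mathcal U(d,\kappa,\alpha)$.*

*(a) The number $r$ is arbitrary, and $N=\tilde O(rd)\,\alpha^{-5}\log^2(\kappa)\max\{1,q_r(\kappa,K)\}$.*

*(b) We have $r=O(\log\log\kappa)$ and $N=\alpha^{-5}\,\tilde O(d\log\log\kappa)$.*

Part (b) improves the query bound of [HL] in each of $d$, $\kappa$ and $\alpha$.

**Corollary 6.** *Fix $\alpha\in(0,1)$ and require success probability $2/3$.*

*(a) Fix $r$. If $d\to\infty$ and $Cd\log\kappa\le b\le\kappa^{o(1)}$, the least $N$ for which an $(r,N,b)$-algorithm reaches a given $K\ge2/\alpha^2$ is $\kappa^{o(1)}\max\{1,q_r(\kappa,K)\}$.*

*(b) There is a constant $C_\alpha$ such that, for $C_\alpha(d\log\kappa)^4\le W\le\kappa$, the least $r$ for which an $(r,W,W)$-algorithm reaches $K=2/\alpha^2$ is*
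$$\min\Big\{d,\ \log_2\frac{\log\kappa}{\log W}\Big\}+O_\alpha(1).$$

For deterministic algorithms, the square-root barrier persists with unlimited precision and exponentially many queries.

**Proposition 7.** *Let $d\ge kr+2$. If a deterministic algorithm makes at most $2^k$ queries at arbitrary real points in $r$ rounds, and achieves $\operatorname{cond}(U,M)\le K$ on all of $\mathcal U(d,\kappa,\alpha)$, then $K\ge\kappa^{2^{-r}}((1-\alpha)/d)^C$.*

These four results are proved in Appendix B.

### 3.1 Translation-Invariant Case

When the discrete Fourier transform diagonalizes the covariance of $\pi$, the bound of [HL] improves to $\tilde O(d^{1/3}\log\kappa)$ queries for fixed $\alpha$. A diagonal version of Algorithm 1 needs far fewer, although its output has worse dependence on $\alpha$. We do not prove a matching lower bound in this case.

**Proposition 8.** *If $U\in\mathcal U(d,\kappa,\alpha)$ and the covariance of $\pi$ is translation-invariant in this sense, then $r=\lceil\log_2\log_2\kappa\rceil$ rounds of $O(\log(dr))$ gradient queries at real points achieve $\operatorname{cond}(U,M)\le288\,\alpha^{-8}$ with probability at least $9/10$.*

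## 4 A Family of Hard Examples

### 4.1 Multiscale Noise

Finite differences remove any perturbation that is smooth on the scale of the step. We therefore need noise on every scale that the query set can resolve, while keeping the total Hessian small.

Write $T_pF(z)=F(p)+\langle\nabla F(p),z-p\rangle$, which is exactly what a query at $p$ reveals. For a finite set $S$, let $[F]_S$ be the least $\eta\ge0$ such that
$$|F(p)-T_{p'}F(p)|\le\eta\|p-p'\|^2,\qquad\|\nabla F(p)-\nabla F(p')\|\le\eta\|p-p'\|\qquad(p,p'\in S).$$

**Lemma 9.** *Let $0\in G\subset\mathbb R^d$ with $|G|\le2^b$, and put $\rho=Cd^9b$. There are functions $\psi_\xi\in C^\infty(\mathbb R^d)$, depending linearly on a finite-dimensional vector $\xi$, with the following properties.*

*(a) We have $T_0\psi_\xi=0$ and $\|\nabla^2\psi_\xi(z)\|\le\rho\|\xi\|_\infty$ for all $z$.*

*(b) Let $0\in S\subseteq G$. For each smooth $F$ with $T_0F=0$ there is a vector $\Delta$, linear in $F$, such that $T_p\psi_\Delta=T_pF$ for all $p\in S$ and*
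$$\|\Delta\|_\infty\le\rho[F]_S,\qquad\|\Delta\|_2\le\rho\sqrt{|S|}\,[F]_S.$$

The proof is in Appendix C. The family $\psi_\xi$ does not depend on $S$. Thus, on whichever set $S$ is queried, adding a function with small $[F]_S$ has the same effect as a small shift of $\xi$.

### 4.2 The Potentials

Fix a query set $G\ni0$ and parameters $a\ge4$ and $Z\ge1$. Put
$$\varepsilon=\frac{1-\alpha}3,\qquad\tau=\frac{\varepsilon}{r\rho},\qquad a_{r+1}=a,\qquad a_j=Za_{j+1}^2\quad(1\le j\le r),$$
so that $a_1=a^{2^r}Z^{2^r-1}$.

Choose a uniformly random orthonormal basis of $\mathbb R^d$. Let $P_1,\dots,P_r$ project onto its first $r$ blocks of $k$ vectors, and let $u_1,u_2$ be the next two vectors. Define
$$\Pi_j=I-P_1-\dots-P_j,\qquad D_j=\sqrt{a_j}\,P_j+\Pi_j,$$
with $\Pi_0=I$. Let $\psi^j$ be the family that Lemma 9 assigns to the set $D_jG$. Given the basis, choose all entries of $\xi_1,\dots,\xi_r$ independently with density $\cos^2(\pi t/2)$ on $[-1,1]$. Choose $\sigma\in\{1,2\}$ uniformly and independently. The hard potential is $U=f_0+\dots+f_{r+1}$, where
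$$f_0(x)=\|x\|^2,\qquad f_j(x)=\frac{a_j}2\|P_jx\|^2+\tau\psi^j_{\xi_j}(D_jx)\quad(1\le j\le r),\qquad f_{r+1}(x)=\frac a2\langle u_\sigma,x\rangle^2.$$

Let $B_\sigma=2I+\sum_{j\le r}a_jP_j+au_\sigma u_\sigma^\top$. Since $D_j^2\preceq B_\sigma$, Lemma 9(a) gives
$$(1-\varepsilon)B_\sigma\preceq\nabla^2U\preceq(1+\varepsilon)B_\sigma.\tag{3}$$
We have $\alpha(1+\varepsilon)\le1-\varepsilon$, $2(1-\varepsilon)\ge1$ and $(1+\varepsilon)(2+a_1)\le2a_1$. Hence every realization of $U$ lies in $\mathcal U(d,\kappa,\alpha)$ when $a_1\le\kappa/2$.

The noise in $f_j$ conceals all later terms during round $j$. After $r$ rounds, the last term is still hidden.

**Proposition 10.** *Run an $(r,N,b)$-algorithm with query set $G$ on this potential, with $Z=(db/(1-\alpha))^CN^{1+4/k}$. Any rule that sees the random basis, the algorithm's random seed and all its queries and answers guesses $\sigma$ correctly with probability at most $0.52$.*

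## 5 Conclusion

For finite-precision first-order algorithms, the $\log\kappa$ stages of Gaussian cooling can be replaced by about $\log_2\log\kappa$ rounds. When the budget is polylogarithmic in $\kappa$ and $d\ge\log_2\log\kappa$, this is optimal, including the leading constant. We have not optimized the factor $\Gamma$. The exact tradeoff when $\kappa$ is a small power of $d$ remains open.

## Appendix A: Notation and Technical Tools

Appendix B proves the complexity results from Lemma 9 and Proposition 2, which are proved in Appendices C and D. Unmarked norms are Euclidean or spectral. A function $F$ is *flat on $S$* if $T_pF=0$ for every $p\in S$. We use the following standard facts.

**(T1)** [DG, Lemma 2.2] Let $P$ project onto a uniformly random $k$-dimensional subspace of a space of dimension at most $d$. For a fixed vector $y$ in that space, $\mathbb P(\|Py\|<\theta\|y\|)\le(ed\theta^2)^{k/2}$.

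**(T2)** [Ve, Theorem 4.6.1] If $n\ge C(d+\log(1/\delta))$, independent standard Gaussian vectors satisfy $0.81I\preceq\frac1n\sum_iw_iw_i^\top\preceq1.21I$ with probability at least $1-\delta/4$.

**(T3)** [Ve, Section 8.3] For the same $n$, take any $n$ i.i.d. vectors in $\mathbb R^d$. With probability at least $1-\delta/4$, the empirical and true measures of every slab $\{y:|\langle u,y\rangle|\le c\}$ differ by at most $1/4$. This is the VC inequality for a class of dimension $O(d)$.

**(T4)** [Pi, Theorem 3.5] The mean $\zeta$ of $m$ independent centered vectors of norm at most $c$ satisfies $\mathbb P(\|\zeta\|\ge y)\le2\exp(-my^2/(2c^2))$.

**(T5)** [Tr, Theorem 1.1] Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\nu I$ and $\sum_i\mathbb EX_i\preceq\mu I$. Then $\mathbb P(\|\sum_iX_i\|\ge y)\le d(e\mu/y)^{y/\nu}$ for $y\ge e\mu$.

We also need a bound on shifts of the noise. If $\xi$ has independent entries with density $\cos^2(\pi t/2)$ on $[-1,1]$, then
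$$\mathrm{TV}(\xi,\xi+v)\le2\|v\|.\tag{4}$$
Indeed, let $\varphi$ be the square root of the joint density. It is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi/2$. By Cauchy–Schwarz, the total variation distance is at most $\|\varphi-\varphi(\cdot-v)\|_{L^2}\le\|\partial_v\varphi\|_{L^2}=\frac\pi2\|v\|$.

## Appendix B: Query Complexity Proofs

### B.1 Lower Bounds

**Proof of Proposition 10.** Fix the algorithm's seed. We may assume that the algorithm respects its limits on every input, by stopping it otherwise. Rankings and ties in Lemma 9 are resolved by taking the first admissible choice in a fixed enumeration, so all objects below are measurable.

*Step 1: Erasing a function on the query set.* Let $\mathcal F_j$ be the space of smooth $F$ with $F=F\circ\Pi_j$ and $T_0F=0$. These spaces decrease with $j$. We have $f_j\in\mathcal F_{j-1}$ and $F_j:=\sum_{i>j}f_i\in\mathcal F_j$. Since $\Pi_jD_j=\Pi_j$, a function in $\mathcal F_j$ has the same value and gradient at $D_jx$ as at $x$.

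Suppose a set $S_j$ with $0\in S_j\subseteq G$ has been chosen. For $F\in\mathcal F_j$, let $\Delta_j(F)$ be the vector given by Lemma 9(b) for $D_jS_j\subseteq D_jG$. Define
$$E_jF:=F-\psi^j_{\Delta_j(F)}\circ D_j=\big(F-\psi^j_{\Delta_j(F)}\big)\circ D_j.$$
Then $E_j:\mathcal F_j\to\mathcal F_{j-1}$ is linear, and $E_jF$ is flat on $S_j$. If $F$ is already flat on $S_j$, then $[F]_{D_jS_j}=0$, and so $E_jF=F$.

*Step 2: An idealized run.* Put $S_0=\{0\}$, $E_0=\mathrm{id}$ and $\widetilde U_0=f_0$. For $j=1,\dots,r$, let $S_j$ consist of $0$ and the queries in the first $j$ rounds of the run on $\widetilde U_{j-1}$, and put
$$\widetilde U_j=\widetilde U_{j-1}+E_{j-1}f_j.$$

We claim that the runs on $\widetilde U_j$ and $\widetilde U_{j-1}$ submit the same first $j$ batches. This is clear for $j=1$. By induction, the first $j-1$ batches of the run on $\widetilde U_{j-1}$ lie in $S_{j-1}$, where $\widetilde U_j-\widetilde U_{j-1}$ is flat. The two runs therefore receive the same answers for $j-1$ rounds, which proves the claim.

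It follows that $S_0\subseteq\dots\subseteq S_r$, and that the whole run on $\widetilde U_r$ stays in $S_r$. By construction, $\widetilde U_{j-1}$, $E_{j-1}$ and $S_j$ are determined by $(P_i,\xi_i)_{i<j}$.

*Step 3: The later terms are small on $S_j$.* Given $(P_i,\xi_i)_{i<j}$, the range of $P_j$ is a uniform $k$-dimensional subspace of the range of $\Pi_{j-1}$. Put $\theta^2=(ed)^{-1}(100rN^2)^{-2/k}$. The set $S_j$ contains at most $N^2$ unordered pairs. By (T1), except with probability $1/(100r)$,
$$\|P_j(x-x')\|\ge\theta\|\Pi_{j-1}(x-x')\|\qquad(x,x'\in S_j).\tag{5}$$

Assume (5), and let $z=D_jx$ and $z'=D_jx'$ with $x,x'\in S_j$. Then
$$\|\Pi_j(z-z')\|\le\|\Pi_{j-1}(x-x')\|\le\frac{\|P_j(x-x')\|}{\theta}\le\frac{\|z-z'\|}{\theta\sqrt{a_j}}.$$
Suppose that $F\in\mathcal F_j$ and $\|\nabla^2F\|\le2a_{j+1}$. Its gradient difference between $z$ and $z'$ is at most $2a_{j+1}\|\Pi_j(z-z')\|$. Its Taylor remainder is at most $a_{j+1}\|\Pi_j(z-z')\|\,\|z-z'\|$. Consequently,
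$$[F]_{D_jS_j}\le\frac{2a_{j+1}}{\theta\sqrt{a_j}}=\frac2{\theta\sqrt Z}.\tag{6}$$
This applies to $F_j$, whose quadratic part has Hessian norm $a_{j+1}$ and whose noise terms contribute at most $\varepsilon a_{j+1}$.

*Step 4: Hybrids.* Let $U^{(j)}=\widetilde U_j+E_jF_j$, so that $U^{(0)}=U$. In the expression
$$U^{(j-1)}=\widetilde U_{j-1}+E_{j-1}(f_j+F_j),$$
the vector $\xi_j$ enters only through $f_j$. Also, $\Delta_j(F_j)$ does not depend on $\xi_j$.

Replacing $\xi_j$ by $\xi_j-\Delta_j(F_j)/\tau$ turns $f_j+F_j$ into $f_j+E_jF_j$. The function $E_jF_j\in\mathcal F_{j-1}$ is flat on $S_j\supseteq S_{j-1}$, so $E_{j-1}$ fixes it. Thus the replacement turns $U^{(j-1)}$ into exactly $U^{(j)}$.

Condition on everything except $\xi_j$, and apply (4), (6) and Lemma 9(b). The joint laws of the basis, $\sigma$ and the transcript, for the runs on $U^{(j-1)}$ and $U^{(j)}$, differ in total variation by at most
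$$\frac1{100r}+\frac{4\rho\sqrt{N+1}}{\tau\theta\sqrt Z}\le\frac1{50r}.$$
The inequality holds once $Z\ge Cr^4\rho^4N/(\varepsilon\theta)^2$. Our choice of $Z$ ensures this, because $r\le d$ and $\theta^{-2}\le Cdr^2N^{4/k}$.

Summing over $j$, the laws for $U$ and $U^{(r)}$ differ by at most $1/50$. Finally, $U^{(r)}-\widetilde U_r$ is flat on $S_r$, so these two functions produce the same transcript. The basis and $\widetilde U_r$ are jointly independent of $\sigma$. A guess is therefore correct with probability at most $1/2+1/50$. ∎

**Proof of Theorem 4.** Add $0$ to $G$, increasing $b$ by at most one, and take $Z$ as in Proposition 10. In each part we show that if $a_1\le\kappa/2$, the algorithm yields a guess of $\sigma$ that contradicts the proposition. Write $\bar\sigma=3-\sigma$.

(a) Take $a=4K$. By (3), every Hessian $H$ of $U$ satisfies
$$\frac{u_\sigma^\top Hu_\sigma}{u_{\bar\sigma}^\top Hu_{\bar\sigma}}\ge\frac{2+a}4>K.$$
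Hence $\operatorname{cond}(U,M)\le K$ forces $u_\sigma^\top Mu_\sigma>u_{\bar\sigma}^\top Mu_{\bar\sigma}$. This identifies $\sigma$ with probability at least $2/3$. We conclude that $(4K)^{2^r}Z^{2^r-1}>\kappa/2$, which implies $Z>q_r(\kappa,K)/32$.

(b) Take $a=10^4d$ and let $X\sim\pi$. Integration by parts and (3) give
$$d=\mathbb E\langle X,\nabla U(X)\rangle\ge\tfrac23a\,\mathbb E\langle u_\sigma,X\rangle^2.$$
Thus $\mathbb P(|\langle u_\sigma,X\rangle|\ge1/20)\le0.06$.

Given the other coordinates, $\langle u_{\bar\sigma},X\rangle$ has a convex potential with second derivative at most $8/3$. Comparison with a Gaussian at the mode bounds its density by $\sqrt{4/(3\pi)}<1$. Thus $\mathbb P(|\langle u_{\bar\sigma},X\rangle|\le1/20)\le0.1$.

Choosing the index at which the output has the smaller coordinate in absolute value identifies $\sigma$ with probability at least $1-0.16-0.25=0.59$. As in (a), we obtain $32Z>q_r(\kappa,2500d)\ge\kappa^{1/(2^r-1)}/(2500d)^2$. ∎

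**Proof of Proposition 7.** Take $a=4K$ and set every $\xi_j$ to zero, so that each $f_j$ is quadratic. Carry out Steps 1–3 above, but define $E_j$ by applying Lemma 9 with both sets equal to $D_jS_j$ and with $b=d$. Fix a basis for which (5) holds for every $j$.

The two potentials
$$U_\sigma=\widetilde U_r+E_rf_{r+1}=\tfrac12x^\top B_\sigma x-\sum_{j=1}^r\psi^j_{\Delta_j(f_{j+1})}(D_jx),\qquad\sigma=1,2,$$
produce the same transcript. By (6) and the $\ell_\infty$ bounds in Lemma 9, both satisfy (3) when $Z=(2r\rho^2/(\varepsilon\theta))^2$. Since $N\le2^k$, this $Z$ is at most $(d/(1-\alpha))^C$.

As in the preceding proof, no $M$ has $\operatorname{cond}(U_\sigma,M)\le K$ for both values of $\sigma$. Hence $(4KZ)^{2^r}\ge a_1>\kappa/2$. ∎

### B.2 Upper Bounds

**Proof of Theorem 5.** If $K\ge\kappa$, return $I$. Otherwise $2/\alpha^2\le K<\kappa$. Let $t_j$ be $\operatorname{cond}(U,M)$ after $j$ rounds of Algorithm 1. With probability at least $19/20$, the conclusion of Proposition 2 holds in every round.

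For (a), put $q=\max\{1,q_r(\kappa,K)\}$ and $s=C\alpha^{-4}q\log^2\kappa$. Inductively, $t_j\le\kappa$ and
$$t_{j+1}\le\max\{2/\alpha^2,\sqrt{t_j/q}\}.$$
Since $t_0\le(Kq)^{2^r}/q$, it follows that $t_j\le(Kq)^{2^{r-j}}/q$. In particular, $t_r\le K$.

For (b), put $s=C\alpha^{-4}$. Since $\log(2t)\le Ct^{1/6}$, we obtain $t_{j+1}\le\max\{2/\alpha^2,t_j^{2/3}\}$. Hence $r=\lceil\log_{3/2}\log_2\kappa\rceil$ suffices. In both cases $N=2rnm=\tilde O(rd)\,s/\alpha$.

It remains to bound the precision. Suppose that $c_1M\preceq\nabla^2U\preceq tc_1M$ with $t\le\kappa$ and $\lambda_{\min}(M)=1$. Then (1) gives $c_1\ge1/\kappa$. Moving each query to $U$ by at most $1/(100\kappa^2)$ changes each $Y_i$ by at most $1/(100\kappa)\le c_1/100$, which Proposition 2 permits.

Since $M\succeq I$, Markov's inequality shows that all unrounded queries have squared norm at most $20Nd(R^2+1)$, except with probability $1/20$. We stop if this fails. Both $N$ and $R$ are polynomial in $d,r,\kappa$, so a grid with $2^{O(d\log(dr\kappa))}$ points suffices. ∎

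**Proof of Corollary 6.** For (a), combine Theorem 5(a) with Theorem 4(a), taking $k=\lfloor(d-2)/r\rfloor\to\infty$.

For (b), write $\ell=\log_2(\log\kappa/\log W)$. If $r\le d-2$, Theorem 4(a) with $k=1$ gives $\kappa^{2^{-r}}\le K^2\Gamma W^5\le W^{O_\alpha(1)}$. Hence $r\ge\ell-O_\alpha(1)$, which proves the lower bound.

Conversely, $r=\lceil\ell\rceil+3$ gives $q_r(\kappa,K)\le W^{1/4}$. Theorem 5(a) then uses $O_\alpha((d\log\kappa)^3W^{1/4})\le W$ queries, each of at most $W$ bits.

It remains to achieve $d+O_\alpha(1)$ rounds when $d\le\ell$. We begin with conjugate directions. In round $j\le d$, choose a unit vector $x_j$ orthogonal to $g_1,\dots,g_{j-1}$. Let $g_j$ be the gradient at a grid point within $\alpha/(2\kappa)$ of $x_j$. Put
$$M_0=\sum_{j=1}^d\frac{g_jg_j^\top}{\langle g_j,x_j\rangle},\qquad y_j=B^{1/2}x_j,\qquad v_j=\frac{B^{-1/2}g_j}{\sqrt{\langle g_j,x_j\rangle}}.$$
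We have $\nabla U(x_j)=H_jx_j$ for an average $H_j$ of Hessians, and $B\succeq I$. Hence $\|B^{-1/2}(g_j-H_jx_j)\|\le\frac\alpha2\|y_j\|$. By (2), it follows that $\langle g_j,x_j\rangle\ge\frac\alpha2\|y_j\|^2$ and $\|v_j\|^2\le8/\alpha$.

Since $y_j$ is orthogonal to $v_1,\dots,v_{j-1}$, the squared distance from $v_j$ to their span is at least $\langle v_j,y_j\rangle^2/\|y_j\|^2\ge\alpha/2$. Thus $B^{-1/2}M_0B^{-1/2}=\sum_jv_jv_j^\top$ has trace at most $8d/\alpha$ and determinant at least $(\alpha/2)^d$.

For eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, we have $\lambda_1/\lambda_d\le4(\mathrm{tr}/d)^d/\det$. When $d\ge2$, this is the AM–GM inequality for $\lambda_1/2,\lambda_1/2,\lambda_2,\dots,\lambda_{d-1}$. Therefore
$$\operatorname{cond}(U,M_0)\le\kappa_0:=4\alpha^{-1}(16/\alpha^2)^d\le W^{O_\alpha(1)},$$
where we used $2^d\le2^\ell\le W$.

If $\kappa_0>\kappa$, then $\ell=O_\alpha(1)$ and the first upper bound suffices. Otherwise start Algorithm 1 from the rescaled $M_0$. The proof of Theorem 5(a) applies with $q_r(\kappa_0,K)$, which is at most $W^{1/4}$ for some $r=O_\alpha(1)$. ∎

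## Appendix C: Multiscale Interpolation

**Proof of Lemma 9.** *Step 1: Partitions of unity.* For $h\in2^{\mathbb Z}$, let $\mathcal Q_h$ consist of the open cubes of the $d+1$ grids $h(\mathbb Z^d+\frac i{d+1}\mathbf 1)$, $0\le i\le d$. Every point lies in at most $d+1$ of these cubes.

Each coordinate of a point is at distance less than $h/(2d+2)$ from the walls of at most one grid. There are $d$ coordinates and $d+1$ grids, so the point lies at depth at least $h/(2d+2)$ in some cube.

For each $Q\in\mathcal Q_h$, take a product $\beta_Q$ of smooth one-dimensional cutoffs with values in $[0,1]$, compactly supported in $Q$ and equal to one at that depth. The cutoffs can be chosen with first and second derivatives at most $Cd/h$ and $Cd^2/h^2$. Since $\sum_Q\beta_Q\ge1$, the functions $\chi_Q=\beta_Q/\sum_{Q'\in\mathcal Q_h}\beta_{Q'}$ form a partition of unity with
$$\|\nabla\chi_Q\|\le Cd^3/h,\qquad\|\nabla^2\chi_Q\|\le Cd^6/h^2.\tag{7}$$

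*Step 2: Few scales matter at each point.* Rank the points of $G$ uniformly at random. Let $g(z,t)$ be the first-ranked point of $G$ in the closed $\ell_\infty$ ball of radius $t$ about $z$, when that ball meets $G$.

For $z\in G$, list $G$ by distance from $z$. Let $L_z$ count the points that outrank all their predecessors in the list. As $t$ increases, $g(z,t)$ changes at most $L_z$ times. The record indicators are independent with means $1/i$, so
$$\mathbb E\,2^{L_z}=\prod_{i\le|G|}(1+1/i)=|G|+1.$$
Fix a ranking with $\sum_{z\in G}2^{L_z}\le|G|(|G|+1)$. Then $L_z\le3b$ for all $z\in G$.

For $Q\in\mathcal Q_h$ meeting $G$, let $c_Q$ be its center and put $g_Q=g(c_Q,3h)$. Call a pair $e=(Q,Q')\in\mathcal Q_h\times\mathcal Q_{2h}$ *active* if $Q\cap Q'$ meets $G$ and $g_Q\ne g_{Q'}$. We claim that
$$\text{each }z\in\mathbb R^d\text{ lies in }Q\cap Q'\text{ for at most }9b(d+1)^2\text{ active pairs.}\tag{8}$$

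Let $z'\in G$ be nearest to $z$ in $\ell_\infty$. If $z$ lies in an active pair of scale $h$, then $\|z-z'\|_\infty\le h$. The balls defining $g_Q$ and $g_{Q'}$ both contain the ball of radius $h$ about $z'$, and both lie in the ball of radius $8h$ about $z'$. Activity therefore forces $g(z',h)\ne g(z',8h)$. This happens for at most $9b$ dyadic values of $h$, and each contributes at most $(d+1)^2$ pairs. This proves (8). Applying (8) to the points of $G$ shows that there are finitely many active pairs.

*Step 3: The family.* Give each active pair $e=(Q,Q')$ of scale $h$ the coefficients $\xi_{e,0},\dots,\xi_{e,d}$. Define
$$\ell_e(z)=h^2\xi_{e,0}+h\sum_{i=1}^d\xi_{e,i}(z-c_Q)_i,\qquad\widetilde\psi_\xi=\sum_{e\text{ active}}\chi_Q\chi_{Q'}\ell_e,\qquad\psi_\xi=\widetilde\psi_\xi-T_0\widetilde\psi_\xi.$$
On $Q$ we have $|\ell_e|\le Cdh^2\|\xi\|_\infty$ and $\|\nabla\ell_e\|\le\sqrt d\,h\|\xi\|_\infty$. By (7), each summand has Hessian norm at most $Cd^7\|\xi\|_\infty$. Together with (8), this proves (a).

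*Step 4: The coefficients.* For $Q\in\mathcal Q_h$ meeting $S$, let $p_Q$ be the point of $S$ nearest to $g_Q$ in $\ell_\infty$, with ties broken by rank. It depends on $Q$ only through $g_Q$, and $\|p_Q-c_Q\|_\infty\le7h$.

For pairs such that $Q\cap Q'$ meets $S$, put
$$\ell_e=T_{p_Q}F-T_{p_{Q'}}F.$$
Put $\ell_e=0$ for all other pairs. Inactive pairs have $\ell_e=0$, so this defines a coefficient vector $\Delta$ that is linear in $F$.

Both $\|p_Q-p_{Q'}\|$ and $\|p_Q-c_Q\|$ are at most $C\sqrt d\,h$. The definition of $[F]_S$ gives $\|\nabla\ell_e\|\le C\sqrt d\,h[F]_S$ and $|\ell_e(p_Q)|\le Cdh^2[F]_S$, and hence $|\ell_e(c_Q)|\le Cdh^2[F]_S$. Thus $\|\Delta\|_\infty\le Cd[F]_S$. By (8), $\Delta$ has at most $Cd^3b|S|$ nonzero entries. This proves both norm bounds.

*Step 5: Interpolation.* Choose dyadic $h_0<h_1$ such that all active scales lie in $[h_0,h_1)$. Take $h_0$ so small that $p_Q=p$ whenever $p\in S\cap Q$ and $Q\in\mathcal Q_{h_0}$. Take $h_1$ so large that $g_Q$ is the first-ranked point of $G$ for every $Q\in\mathcal Q_{h_1}$ meeting $S$. All these large cubes then have the same $p_Q=p_*$.

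Fix $p\in S$, and write $\Phi_h=\sum_{Q\in\mathcal Q_h,\,Q\ni p}\chi_QT_{p_Q}F$. On a small neighborhood of $p$, only cubes containing $p$ contribute at scales in $[h_0,h_1]$. There the pairs of scale $h$ sum to $\Phi_h-\Phi_{2h}$. Telescoping gives
$$\widetilde\psi_\Delta=\Phi_{h_0}-\Phi_{h_1}=T_pF-T_{p_*}F\qquad\text{near }p.$$
Taking $p=0$ shows that $T_0\widetilde\psi_\Delta=-T_{p_*}F$. Hence $\psi_\Delta=T_pF$ near every $p\in S$. ∎

## Appendix D: Analysis of a Single Round

**Proof of Proposition 2.** Multiplying $V$ by a constant, we may assume that $t^{-1}I\preceq\nabla^2V\preceq I$. The permitted perturbations then have norm at most $1/(100t)$. Below, $Y_i$ denotes the unperturbed vector.

Let $H=\mathbb E\nabla^2V(x_{11})$, so that $H\succeq t^{-1}I$ and $\alpha B\preceq H\preceq B$. Since $(\nabla^2V)^2\preceq\nabla^2V\preceq B$, we have
$$\|B^{-1/2}\nabla^2V(x)\|\le1\quad\text{for all }x.\tag{9}$$

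*Step 1: Comparison with $H$.* Define
$$g(x,w)=\tfrac12B^{-1/2}[\nabla V(x+w)-\nabla V(x-w)]=\tfrac12\int_{-1}^1B^{-1/2}\nabla^2V(x+\lambda w)w\,d\lambda.$$
By (9), $g$ is odd and $1$-Lipschitz in $w$. Let $\bar g(w)$ be its mean over $x\sim\mathcal N(0,R^2I)$, and put $\zeta_i=B^{-1/2}Y_i-\bar g(w_i)$.

On the event in (T2), we have $\|w_i\|^2\le2n$ for all $i$. By Pinsker's inequality, shifting the law of $x$ by $\lambda w$ changes its density by at most $\|w\|/R$ in $L^1$. Hence, on that event,
$$\|\bar g(w_i)-B^{-1/2}Hw_i\|\le\|w_i\|^2/R\le2/\sqrt m.$$

Given $w_i$, the vector $\zeta_i$ is a mean of $m$ independent centered vectors of norm at most $2\|w_i\|$. The Gaussian Poincaré inequality in $w$ gives $\mathbb E\zeta_i\zeta_i^\top\preceq\frac1m\mathbb Egg^\top\preceq I/m$.

Put $\nu=16n\log(8n/\delta)/m$. By (T4), outside a further event of probability $\delta/4$, all $\|\zeta_i\|^2$ are at most $\nu$. Apply (T5) to $\zeta_i\zeta_i^\top\mathbf 1\{\|\zeta_i\|^2\le\nu\}$, with $\mu=n/m$ and $y=\nu\log(4d/\delta)$. Outside another event of probability $\delta/4$,
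$$\frac1n\sum_i\zeta_i\zeta_i^\top\preceq\frac{C\log^2(n/\delta)}mI.$$
By the choice of $m$, these estimates give
$$\frac1n\sum_i(Y_i-Hw_i)(Y_i-Hw_i)^\top\preceq\frac{\alpha}{100s}B\preceq\frac t{100s}H^2.$$
The triangle inequality in $\mathbb R^n$, together with (T2) and the bound on the perturbations, now yields
$$\big|\|Au\|-\|Hu\|\big|\le\big(0.11+0.1\sqrt{t/s}\big)\|Hu\|\qquad(u\in\mathbb R^d).$$

The matrix square root is operator monotone. If $t\le s$, it follows that $\frac23H\preceq A\preceq\frac43H$. Since $\alpha H\preceq\nabla^2V\preceq H/\alpha$, this proves the first case. If $t>s$, it follows that
$$A\preceq2\sqrt{t/s}\,H\preceq2\alpha^{-1}\sqrt{t/s}\,\nabla^2V(x)\quad\text{for all }x.\tag{10}$$

*Step 2: The noise cannot cancel the curvature.* Assume that $t>s$. For a unit vector $u$, put
$$\lambda_u=\inf_xu^\top\nabla^2V(x)u\ge\max\{1/t,\ \alpha u^\top Bu\}.$$
Condition on the $x_{il}$ and on the component of $w_i$ orthogonal to $u$. Then $\langle u,Y_i\rangle$ increases with slope at least $\lambda_u$ as a function of the standard Gaussian variable $\langle u,w_i\rangle$. Therefore $\mathbb P(|\langle u,Y_i\rangle|\le\lambda_u/4)\le1/5$.

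By (T3), except with probability $\delta/4$, for every $u$ at least half of the $Y_i$ lie outside this slab. Thus $\|Au\|\ge\lambda_u/(4\sqrt2)-1/(100t)\ge\lambda_u/7$. In particular,
$$A\succeq I/(7t),\qquad u^\top Bu\le7\alpha^{-1}\|u\|\,\|Au\|\quad(u\in\mathbb R^d).$$

By (10), the spectrum of $A$ lies in $[1/(7t),2\sqrt t]$. Split this interval into $J\le C\log(2t)$ dyadic pieces, and decompose $u=\sum_ju_j$ into the corresponding spectral components. Each satisfies $\|u_j\|\|Au_j\|\le2u_j^\top Au_j$. Hence
$$u^\top Bu\le J\sum_ju_j^\top Bu_j\le14J\alpha^{-1}u^\top Au.$$
Together with (10), this gives $\operatorname{cond}(V,A)\le28J\alpha^{-2}\sqrt{t/s}$. The four failure probabilities sum to at most $\delta$. ∎

**Proof of Proposition 8.** Work in the real Fourier basis, where the covariance $\Sigma$ is diagonal. The Brascamp–Lieb and Cramér–Rao inequalities give $\alpha B\preceq\Sigma^{-1}\preceq B$, as shown in [HL]. Replacing $B$ by $\Sigma^{-1}/\alpha$, we may assume that $B$ is diagonal and $\alpha^2B\preceq\nabla^2U\preceq B$.

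Run Algorithm 1 with $m=1$, $x_{i1}=0$ and $n=\lceil C\log(dr)\rceil$. Keep only the diagonal of $\frac1n\sum_iY_iY_i^\top$ before taking the square root. Then $M$ stays diagonal, so in each round $V$ satisfies the same bounds with a diagonal $B$. Normalize so that $t^{-1}I\preceq\nabla^2V\preceq I$, where $t=\operatorname{cond}(U,M)$.

By (9), the $j$th coordinate of $Y_i$ is an odd, $\sqrt{B_{jj}}$-Lipschitz function of $w_i$. Thus $\mathbb EA_{jj}\le\sqrt{B_{jj}}$, and $A_{jj}$ is a $\sqrt{B_{jj}/n}$-Lipschitz function of $(w_1,\dots,w_n)$. Gaussian concentration gives $A_{jj}\le2\sqrt{B_{jj}}\le2\sqrt t\,B_{jj}$, except with probability $e^{-n/2}$.

The slope argument of Step 2 and Hoeffding's inequality give $A_{jj}\ge\alpha^2B_{jj}/6$, except with probability $e^{-n/8}$. A union bound over coordinates and rounds shows that, with probability at least $9/10$, every round replaces $t$ by at most $12\alpha^{-4}\sqrt t$. After $r$ rounds, $t\le144\,\alpha^{-8}\kappa^{2^{-r}}\le288\,\alpha^{-8}$. ∎
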